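\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{exam}[theo]{Example}
\newenvironment{pf}[1][Proof]{\par\noindent\textbf{#1}\ }{\hfill$\Box$\par\medskip}

\title{\LARGE\bf The possible error profiles of clustered filters\\
for Markov jump linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The clustered information filters of Costa and de Saporta are indexed by the
partitions of the modes of a Markov jump linear system, and refining the
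partition cannot increase the mean square error. We ask what else can be said
about these errors. For a stationary irreducible chain and plants that are stable
under arbitrary switching, we show that the steady-state error is monotone for an
explicit preorder on partitions, and that every positive, strictly monotone
assignment of errors is attained exactly by some plant. When all transitions are
possible, the preorder is refinement, and the state dimension needed to attain all
such assignments is $B_N^{1/2+o(1)}$, where $B_N$ is the number of partitions of
the $N$ modes. For any number $N\geq3$ of independent equiprobable modes,
dimension $36$ suffices to approximate every nonnegative monotone assignment
arbitrarily well, with an unstable plant and a suitable finite horizon.
\end{abstract}

\section{Introduction}
The gains of the Kalman filter (KF) for a Markov jump linear system (MJLS) depend
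on the whole history of the modes, which makes them expensive to pre-compute. The
Markovian linear minimum mean square estimator (LMMSE) uses the current mode only
\cite{CFM}. Costa and de Saporta \cite{CdS} joined these two filters by a lattice
of intermediate ones, in which the modes are partitioned into clusters and the gain
depends on the current mode and the past clusters. The storage is fixed by the
number of clusters, and refining the partition cannot increase the error. In their
example, two partitions with the same storage have errors that differ by a factor of
more than a hundred, and they conclude by asking how the clusters should be chosen.

A general rule for this choice would need some relation between the errors of
different partitions besides monotonicity. One might hope for diminishing returns
as clusters are added, or for a bound on the cost of two merges in terms of the cost
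of each. Filters with restricted mode memory are also studied in \cite{SS,Dolz}, and
clustering of modes for model reduction in \cite{Du}, but we know of no work that
determines which relations hold.

In this paper we describe the set of possible \emph{error profiles}, the functions
that give the error of each partition. For every stationary irreducible chain, the
steady-state profiles of plants stable under arbitrary switching are monotone for a
preorder read from the transition graph, and every positive, strictly monotone
function is such a profile. When all transitions are possible the preorder is
refinement, so the comparison in \cite{CdS} cannot be supplemented by any further
continuous non-strict inequality. For these chains we also find the state dimension
that exact realization requires, up to a factor $1+o(1)$ in its logarithm. It is
large, which might suggest that plants of low order obey further inequalities. We
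show that, if all horizons and unstable plants are allowed, there are none already
in dimension $36$, for any number $N\geq3$ of independent equiprobable modes.

The closest earlier results concern pattern recognition. Cover and Van Campenhout
\cite{CVC,VC} showed that the Bayes errors of subsets of measurements are
essentially arbitrary apart from monotonicity, and deduced that subset selection
needs exhaustive search. Our question, and the deduction in
Section~\ref{sec-select}, are modelled on theirs. Limitations of greedy sensor
selection for the KF are shown in \cite{ZAS}. The mechanism here is different: all
the filters receive the same measurements, a partition only restricts their gains,
and the plant has to be time invariant, with no modes other than those being
partitioned.

Section~\ref{sec-problem} defines the profiles and the preorder.
Section~\ref{sec-main} proves the realization theorem.
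Section~\ref{sec-properties} deals with the state dimension and draws consequences
for the choice of clusters. Section~\ref{sec-example} gives a four-mode example
whose errors can be computed by hand.

\section{Problem formulation}\label{sec-problem}
We work with the MJLS
\begin{equation}\label{eq-system}
x_{k+1}=A_{\theta(k)}x_k+G_{\theta(k)}w_k,\qquad
y_k=L_{\theta(k)}x_k+H_{\theta(k)}w_k,\qquad k\geq0,
\end{equation}
where $x_k\in\mathbb R^n$, $x_0\sim N(0,\Psi)$, and $w$ is a centred white noise
with identity covariance. Throughout, $\theta$ is a stationary irreducible Markov
chain on $\{1,\ldots,N\}$ with transition matrix $P=(p_{ij})$, and $x_0,w,\theta$
are independent. As in \cite{CdS}, $G_iH_i'=0$ and $H_iH_i'>0$. After multiplying
$y_k$ by a matrix depending on $\theta(k)$, we may take $H_iH_i'=I$. The chain is
regarded as fixed, and the remaining data form the \emph{plant}. We call a plant
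\emph{stable} if it is stable under arbitrary switching, that is, if for some $k$
all products of $k$ matrices $A_i$ have norm less than one.

Given a partition $\cS$ of the modes, let $\rho(k)$ be the cluster containing
$\theta(k)$, and let $\cI_k$ be the $\sigma$-field generated by
$\rho(0),\ldots,\rho(k-1),\theta(k)$. Consider the observers
\[
\wh x_{k+1}=A_{\theta(k)}\wh x_k+M_k(y_k-L_{\theta(k)}\wh x_k),\qquad \wh x_0=0,
\]
with $\cI_k$-measurable gains $M_k$. Write $\wt x=x-\wh x$, and let $J_s(\cS)$ be
the least value of $E\|\wt x_s\|^2$. By \cite[Theorem~3.2]{CdS}, it is attained for
all $s$ by the clustered information LMMSE (CLMMSE), whose gains are
\begin{equation}\label{eq-gain}
M_k=A_{\theta(k)}X_kL_{\theta(k)}'\big(L_{\theta(k)}X_kL_{\theta(k)}'+I\big)^{-1},
\qquad X_k=E(\wt x_k\wt x_k'\,|\,\cI_k).
\end{equation}
For a word $\ell$ of $k$ clusters, let $p_{\ell,i}$ be the probability of the event
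$\{(\rho(0),\ldots,\rho(k-1))=\ell,\ \theta(k)=i\}$, and let $Y_{\ell,i}$ be the
expectation of $\wt x_k\wt x_k'$ times its indicator. For the
CLMMSE,\footnote{We use the numbering of the arXiv version of \cite{CdS}. The minus
sign in \eqref{eq-U} is that of its equation (19); it is misprinted in its
equation (7).}
\begin{gather}
Y_{\ell S,i}=\sum_{j\in S,\ p_{\ell,j}>0}p_{ji}
\big[A_jU(Y_{\ell,j};L_j,p_{\ell,j})A_j'+p_{\ell,j}G_jG_j'\big],\qquad S\in\cS,
\label{eq-riccati}\\
U(Y;L,p)=Y-YL'(LYL'+pI)^{-1}LY=(I+p^{-1}YL'L)^{-1}Y.\label{eq-U}
\end{gather}
The \emph{profile} of a stable plant is the function
$J(\cS)=\lim_{s\to\infty}J_s(\cS)$. The limit exists by Lemma~\ref{lem-steady}.

A \emph{path} is a finite word of modes whose transitions have positive
probability. Two paths are \emph{parallel} if they have the same length, the same
first mode and the same last mode. We write $u\sim_\cS v$ if the words $u$ and $v$
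have the same sequence of $\cS$-clusters, and define
\begin{equation}\label{eq-order}
\cS\preceq\cT\quad\Longleftrightarrow\quad
\text{$u\sim_\cS v$ implies $u\sim_\cT v$, for all parallel paths $u,v$.}
\end{equation}
This holds whenever $\cS$ refines $\cT$. If all entries of $P$ are positive, written
$P>0$, the paths $(1,i,1)$ show that $\preceq$ is exactly refinement. Two partitions
are \emph{equivalent} if each precedes the other. A function $f$ on partitions is
\emph{monotone} if $\cS\preceq\cT$ implies $f(\cS)\leq f(\cT)$. It is \emph{strictly
monotone} if, in addition, this inequality is strict unless $\cS$ and $\cT$ are
equivalent. Our problem is to find which functions are profiles.

\section{Realization of error profiles}\label{sec-main}
We first express $J$ as a minimum over a Hilbert space, and then introduce plants
whose profile is explicit.

\begin{exam}
To illustrate \eqref{eq-order}, let the transition graph consist of the two cycles
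$1\to2\to4\to1$ and $1\to3\to5\to1$. Parallel paths differ only by exchanges of
$(2,4)$ with $(3,5)$. A partition that merges $2$ with $3$ and $4$ with $5$ is
therefore equivalent to the one-cluster partition, and every other partition is
equivalent to the partition into singletons. Theorem~\ref{theo-main} will show that,
for stable plants in steady state, the three clusters $\{1\},\{2,3\},\{4,5\}$ give
the error of the LMMSE, while the two clusters $\{2\},\{1,3,4,5\}$ give that of
the KF.
\end{exam}

\subsubsection*{The error as a projection}
\begin{lem}\label{lem-proj}
$J_s(\cS)$ is the minimum of $E\|x_s-\sum_{t<s}K_ty_t\|^2$ over all matrices $K_t$
that are functions of $\rho(0),\ldots,\rho(t-1),\theta(t),\ldots,\theta(s)$.
\end{lem}
\begin{pf}
This is the usual orthogonality argument; compare \cite[Chapter~5]{CFM} and
\cite[Section~4.4]{CdS}. Put $F_k=A_{\theta(k)}-M_kL_{\theta(k)}$. The CLMMSE
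$\wh x_s=\sum_{t<s}F_{s-1}\cdots F_{t+1}M_ty_t$ has the stated form, so it suffices
to prove
\begin{equation}\label{eq-orth}
E\big(\wt x_sy_t'\,\big|\,\cI_t,\theta(t+1),\ldots,\theta(s)\big)=0,\qquad t<s.
\end{equation}
We use induction on $s$. Fix $t<s$. The hypothesis for the horizon $t$ gives
$E(\wt x_t\wh x_t'|\cI_t)=0$. Hence, by \eqref{eq-gain},
\[
E(\wt x_{t+1}y_t'|\cI_t)=F_tX_tL_{\theta(t)}'-M_t=0 .
\]
By the Markov property, further conditioning on the later modes changes nothing.
Finally, $\wt x_s$ equals $F_{s-1}\cdots F_{t+1}\wt x_{t+1}$ plus terms in
$w_{t+1},\ldots,w_{s-1}$, which are uncorrelated with $y_t$ given the chain. The
matrix product is measurable for the conditioning in \eqref{eq-orth}, and
\eqref{eq-orth} follows.
\end{pf}

Extend the stationary chain to negative times. Let $\cK(\cS)$ be the Hilbert space
of sequences $K=(K_t)_{t<0}$ such that $K_t$ is a function of $(\rho(r))_{r<t}$ and
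$\theta(t),\ldots,\theta(0)$, and $\|K\|^2=\sum_tE\|K_t\|^2<\infty$, with the
Frobenius norm on matrices. Writing $A_{t,r}=A_{\theta(t-1)}\cdots A_{\theta(r)}$
and $A_{t,t}=I$, define
\[
\Phi(K)=\|K\|^2+\sum_{r<0}E\|C_r(K)G_{\theta(r)}\|^2,\qquad
C_r(K)=A_{0,r+1}-\sum_{r<t<0}K_tL_{\theta(t)}A_{t,r+1}.
\]

\begin{lem}\label{lem-steady}
For a stable plant, $J_s(\cS)$ converges to $J(\cS)=\min_{K\in\cK(\cS)}\Phi(K)$. The
minimizer is unique, and $J(\cS)$ is locally Lipschitz in the matrices
$A_i,G_i,L_i$.
\end{lem}
\begin{pf}
We have $\|A_{t,r}\|\leq c\lambda^{t-r}$ with $\lambda<1$, for every realization of
the chain. By Young's convolution inequality,
$K\mapsto(C_r(K)G_{\theta(r)})_{r<0}$ is a continuous affine map into the square
summable sequences. Thus $\Phi$ is continuous, coercive and strictly convex, and has
a unique minimizer.

Shift time by $-s$ in Lemma~\ref{lem-proj} and expand the error in the noises. Since
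$G_iH_i'=0$ and $H_iH_i'=I$, we find that $J_s(\cS)$ is the minimum of
\[
\Phi_s(K)=\|K\|^2+\sum_{-s\leq r<0}E\|C_r(K)G_{\theta(r)}\|^2
+E\|C_{-s-1}(K)\Psi^{1/2}\|^2
\]
over the $K\in\cK(\cS)$ that vanish before time $-s$ and depend on the chain only
from time $-s$ on. These subspaces increase, their union is dense, and
$\Phi_s\to\Phi$ pointwise on the union. Hence $\limsup J_s\leq\min\Phi$. In
particular the minimizers of $\Phi_s$ are bounded. Along a subsequence realizing
$\liminf J_s$ they converge weakly to some $K$. Weak lower semicontinuity, applied
to $\|K\|^2$ and to any finite number of terms of the sum, gives
$\liminf J_s\geq\Phi(K)$.

The constants $c,\lambda$ can be chosen uniformly near a stable plant. By
telescoping, a perturbation of size $\delta$ changes $A_{t,r}$ by
$O(\delta(t-r)\lambda^{t-r})$, and so changes $\Phi(K)^{1/2}$ by
$O(\delta(1+\|K\|))$. Minimizers satisfy $\|K\|^2\leq\Phi(0)$, which gives the last
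assertion.
\end{pf}

\subsubsection*{Plants that read words}
Let $g$ be a real function on the words of $m$ modes. A \emph{representation of
width $d$} is an identity $g(i_1,\ldots,i_m)=Q_{m,i_m}\cdots Q_{1,i_1}$ with
matrices of size at most $d\times d$. Every $g$ has a representation: let the partial
products be the indicator vectors of the prefixes, and put the values of $g$ in the
last factor.

\begin{lem}\label{lem-word}
Let $a$ and $b$ have representations of width $d$, and let $\kappa>0$. There is a
stable plant with one output and $n\leq2md+2$, in which only $A_i$ depends on $i$,
such that for all $\cS$ and all $k\geq m+1$,
\begin{equation}\label{eq-word}
J_{k+1}(\cS)=\kappa+E(a^2)-E\left(\frac{E(ab\,|\,\cI_k)^2}{1+E(b^2\,|\,\cI_k)}\right),
\end{equation}
where $a$ and $b$ are evaluated at $W_k=(\theta(k-m),\ldots,\theta(k-1))$. The
profile $J(\cS)$ is given by the same formula with $W_0$ in place of $W_k$, and with
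the $\sigma$-field $\cI$ generated by $(\rho(t))_{t<0}$ and $\theta(0)$ in place of
$\cI_k$.
\end{lem}
\begin{pf}
Stacking the two representations gives $(a,b)'=Q_{m,i_m}\cdots Q_{1,i_1}$. Take
$\Psi=0$, $w_k=(\xi_k,\eta_k)'$, and the state $(x^{(0)},\ldots,x^{(m)},z)$ with
\[
x^{(0)}_{k+1}=\nu\xi_k,\quad x^{(j)}_{k+1}=Q_{j,\theta(k)}x^{(j-1)}_k,\quad
z_{k+1}=\nu^{-1}[1\ \ 0]\,x^{(m)}_k,\quad y_k=\nu^{-1}[0\ \ 1]\,x^{(m)}_k+\eta_k .
\]
All products of $m+2$ matrices $A_i$ vanish. For $k\geq m+1$,
\[
z_{k+1}=a(W_k)\xi_{k-m-1},\qquad y_k=b(W_k)\xi_{k-m-1}+\eta_k .
\]
Apply Lemma~\ref{lem-proj}. Given the chain, the outputs are mutually uncorrelated.
The components $x^{(j)}_{k+1}$ involve only $\xi_{k-m},\ldots,\xi_k$, which do not
enter $y_0,\ldots,y_k$. They contribute their full second moment, a positive multiple
of $\nu^2$, which we make equal to $\kappa$. The component $z_{k+1}$ is correlated
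with $y_k$ only, and minimizing over the coefficient of $y_k$ gives \eqref{eq-word};
conditioning on $\theta(k+1)$ is immaterial by the Markov property. The formula for
$J$ follows from stationarity and martingale convergence.
\end{pf}

\begin{theo}\label{theo-main}
Fix a stationary irreducible chain.
\begin{itemize}
\item[(i)] The profile of every stable plant is monotone for $\preceq$.
\item[(ii)] Every strictly monotone $f>0$ is the profile of a stable plant with at
most two outputs, in which only $A_i$ depends on $i$.
\end{itemize}
Consequently, the closure of the set of profiles is the set of all nonnegative
monotone functions.
\end{theo}
\begin{pf}
(i) Let $\cS\preceq\cT$, and let $\rho$ be the two-sided sequence of $\cS$-clusters.
Take two copies $\theta,\bar\theta$ of the chain that share $\rho$ and are
conditionally independent given $\rho$ (the relatively independent joining of
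ergodic theory). The pair is stationary. By Poincar\'e recurrence, almost surely on
$\{\theta(0)=\bar\theta(0)\}$ the copies also meet at arbitrarily negative times.
Between two meetings they follow parallel paths with the same $\cS$-clusters. By
\eqref{eq-order}, on this event their $\cT$-clusters agree at all negative times.
Hence, for $k<0$, a mode $i$ and distinct $T_1,T_2\in\cT$,
\[
\Pr(\theta(0)=i,\ \theta(k)\in T_1\,|\,\rho)\,
\Pr(\theta(0)=i,\ \theta(k)\in T_2\,|\,\rho)=0\quad\text{a.s.}
\]
So $\Pr(\theta(k)\in T_1\,|\,\rho,\theta(0))$ is $0$ or $1$. By the Markov property
it depends only on $(\rho(t))_{t<0}$ and $\theta(0)$. Thus the past $\cS$-clusters
and the current mode determine the past $\cT$-clusters almost surely, and by
stationarity this is true at every time. It follows that
$\cK(\cT)\subseteq\cK(\cS)$, and Lemma~\ref{lem-steady} gives $J(\cS)\leq J(\cT)$.

(ii) Placing two plants side by side, with the same chain and independent noises,
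adds their profiles, because \eqref{eq-riccati} is then block diagonal. Write
$f=(f/2+g)+(f/2-g)$, with $g$ small, generic and constant on equivalence classes.
This reduces the problem to realizing, with one output, an $f$ that takes distinct
values on distinct classes.

Let $\cT_0,\ldots,\cT_R$ represent the classes, in increasing order of $f$. Then
$\cT_r\preceq\cT_q$ implies $r\leq q$. If $R=0$, take $a=b=0$ in
Lemma~\ref{lem-word}. Otherwise we build $R$ signals, in such a way that the filter
for $\cT_q$ confuses the first $q$ of them with much larger outputs that carry no
useful information.

\emph{Step 1: the words.} Call a word $u$ a \emph{loop} if it ends in $1$ and $1u$
is a path. Loops can be concatenated. For each pair $(r,q)$ with
$\cT_r\not\preceq\cT_q$, irreducibility lets us extend two parallel paths witnessing
this to loops $u_{rq},\bar u_{rq}$ that have the same $\cT_r$-clusters and different
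$\cT_q$-clusters. Let $u$ be the concatenation of all the $u_{rq}$. For
$1\leq r\leq R$, obtain $v_r$ from $u$ by replacing each $u_{rq}$ with this first
index by $\bar u_{rq}$. Then $v_r\sim_{\cT_r}u$, and \eqref{eq-order} gives
\begin{equation}\label{eq-decoy}
v_r\sim_{\cT_q}u\quad\Longleftrightarrow\quad\cT_r\preceq\cT_q .
\end{equation}
This is the only property of these loops that we use. It implies that
$u,v_1,\ldots,v_R$ are distinct, and that every $\cT_q$ with $q<R$ distinguishes $u$
from $v_R$. For $1\leq j\leq R$, write $j$ with $h=\lceil\log_2(R+1)\rceil$ binary
digits, and replace the digits $0$ and $1$ by $u$ and $v_R$. The resulting loops
$c_1,\ldots,c_R$ have distinct sequences of $\cT_q$-clusters whenever $q<R$.

\emph{Step 2: approximation.} Given $\tau_0,\ldots,\tau_R>0$ and $\Lambda>1$, apply
Lemma~\ref{lem-word} with $\kappa=\tau_0$ and
\begin{equation}\label{eq-ab}
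a(1c_ju)=(\tau_j/\bar P_j)^{1/2},\qquad b(1c_ju)=\Lambda^{2j-1},\qquad
b(1c_jv_r)=\Lambda^{2r},\qquad 1\leq j,r\leq R,
\end{equation}
all other values being zero. Here $\bar P_j=\Pr(W_0=1c_ju)>0$, so that
$E(a^2)=\tau_1+\cdots+\tau_R$.

Fix $\cS=\cT_q$ and put $P_j=\Pr(W_0=1c_ju\,|\,\cI)$. A word has conditional
probability zero unless its clusters are the observed ones. By the Markov property,
two parallel paths with the same clusters have conditional probabilities proportional
to their products of transition probabilities. In view of \eqref{eq-decoy}, if
$\cT_r\preceq\cT_q$ then $\Pr(W_0=1c_jv_r\,|\,\cI)=\gamma_rP_j$ for a constant
$\gamma_r>0$. Otherwise this probability vanishes wherever one of $P_1,\ldots,P_R$
is positive. The quotient in \eqref{eq-word} therefore equals
\[
\frac{\big(\sum_j(\tau_j/\bar P_j)^{1/2}\Lambda^{2j-1}P_j\big)^2}
{1+\sum_j(\Lambda^{4j-2}+\Delta_q)P_j},\qquad
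\Delta_q=\sum_{r\geq1:\ \cT_r\preceq\cT_q}\gamma_r\Lambda^{4r}.
\]
We have $\Delta_0=0$, and $\Delta_q\sim\gamma_q\Lambda^{4q}$ as $\Lambda\to\infty$
for $q\geq1$. If $q<R$, at most one $P_j$ is positive at a time, and the quotient
tends to $\sum_{j>q}\tau_jP_j/\bar P_j$. If $q=R$, the numerator is
$O(\Lambda^{4R-2})$ and the quotient tends to zero. By the Cauchy--Schwarz inequality
the quotient is at most $E(a^2|\cI)$. Dominated convergence yields
\begin{equation}\label{eq-limit}
\lim_{\Lambda\to\infty}J(\cT_q)=\tau_0+\cdots+\tau_q,\qquad0\leq q\leq R.
\end{equation}

\emph{Step 3: exactness.} For fixed $\Lambda$, each $J(\cT_q)$ is a quadratic form
in $(\sqrt{\tau_0},\ldots,\sqrt{\tau_R})$. So it is continuous in $\tau$, and
\eqref{eq-limit} is uniform on bounded sets. Let $F(\tau)$ have the components
$J(\cT_0)$ and $J(\cT_q)-J(\cT_{q-1})$, $1\leq q\leq R$, and let $\tau^\star$ be the
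corresponding vector for $f$. Take a closed ball of radius $\delta$ around
$\tau^\star$ inside the open positive orthant, and $\Lambda$ so large that
$\|F(\tau)-\tau\|\leq\delta$ on it. The map $\tau\mapsto\tau^\star+\tau-F(\tau)$
sends the ball into itself. By Brouwer's theorem it has a fixed point, at which
$F(\tau)=\tau^\star$. Then $J=f$ on the representatives, and everywhere by (i).

For the last assertion, if $f\geq0$ is monotone, then
$f(\cS)+\varepsilon\,\#\{\cT:\cT\preceq\cS\}$ is positive and strictly monotone.
\end{pf}

When $P>0$, distinct partitions are never equivalent, and the same proof with
$\cI_{s-1}$ in place of $\cI$ gives $J_s=f$ at any prescribed horizon $s\geq m+2$.
When moreover the modes are independent, \eqref{eq-word} does not depend on $k$, and
one plant has $J_s=f$ for all $s\geq m+2$.

\section{Properties of the error profiles}\label{sec-properties}
\subsection{Number of states needed}
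Let $B_N$ be the number of partitions of the modes. Recall that
$\log B_N\sim\log N!$.

\begin{theo}\label{theo-dim}
Let $P>0$. The plant in Theorem~\ref{theo-main}(ii) can be taken with
$n=O(N^3\sqrt{N!})$. For Lebesgue almost every $f\in\mathbb R^{B_N}$, any stable plant
with $J=f$, and any plant with $J_s=f$ for some $s$, has
$n\geq\sqrt{B_N/(3N+1)}$. Hence the least dimension that suffices for all positive,
strictly monotone profiles is $B_N^{1/2+o(1)}$.
\end{theo}
\begin{pf}
Suppose that $g$ is supported on a product $V_1\times\cdots\times V_p$ of cardinality
$\Pi$, where each $V_i$ is a set of at most $d$ words of a common length. We claim
that $g$ has a representation of width $\sqrt{d\Pi}$. Cut after the last factor for
which the number of prefixes is at most $\sqrt{d\Pi}$. The number of suffixes is then
also at most $\sqrt{d\Pi}$. Before the cut, carry the indicator vector of the prefix
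read so far, or zero if it is not a prefix of the product. After the cut, carry the
vector of the values of $g$ on all completions by a suffix of the product. Each letter
acts linearly on these vectors, and the matrix $(g(\text{prefix},\text{suffix}))$
converts one kind into the other at the cut. This proves the claim.

As $P>0$, we can satisfy \eqref{eq-decoy} with $u=(1,2,\ldots,N,1)$ and
$v_r=(\mu_r(1),\ldots,\mu_r(N),1)$, where $\mu_r(i)\leq i$ is the least element of the
$\cT_r$-cluster of $i$. These $B_N$ words lie in a product of cardinality $N!$ with
$d=N$. The words $1c_j$ lie in $\{1\}\times\{u,v_R\}^h$, of cardinality
$2^h<2B_N\leq2N!$. By \eqref{eq-ab}, each of $a$ and $b$ is a sum of at most two
products of a function of the part $1c_j$ and a function of the remaining letters.
Composing representations for the products and stacking them for the sums gives width
$O(\sqrt{N\cdot N!})$. The length is $m=1+(h+1)(N+1)=O(N^2\log N)$, and
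Lemma~\ref{lem-word} gives the upper bound.

By \eqref{eq-riccati} and \eqref{eq-U}, the errors depend on the plant only through
$A_i$, $G_iG_i'$, $L_i'L_i$ and $\Psi$. Taking square roots of the last three, we
parametrize them by $3N+1$ matrices of size $n\times n$, whatever the number of
outputs. Each $J_s$ is smooth in these parameters, and $J$ is locally Lipschitz on the
open set of stable plants. If $(3N+1)n^2<B_N$, these countably many maps have images
of measure zero. The positive, strictly monotone functions form a nonempty open set,
which gives the last assertion.
\end{pf}

\subsection{Approximation in a fixed dimension}
The parameter count does not apply to approximate realization, and for this problem
the dimension need not grow with $N$ at all.

\begin{theo}\label{theo-36}
Let $N\geq3$, and let the $\theta(k)$ be independent and uniformly distributed. For
every monotone $f\geq0$ and every $\varepsilon>0$, there are a horizon $s$ and a plant,
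not required to be stable, with $n=36$, seven outputs and $G_i=0$, such that
$|J_s(\cS)-f(\cS)|<\varepsilon$ for all $\cS$. In particular, every strict ranking of
the partitions that is compatible with refinement occurs in dimension $36$.
\end{theo}

We shall store $f$ in two rotation angles. That a single frequency can encode
arbitrarily long data is familiar from the infinite Vapnik--Chervonenkis dimension of
the sine functions \cite{Vapnik}. We need a version that also controls the times at
which nothing is encoded.

\begin{lem}\label{lem-clock}
Let $\mathcal L$ be a finite set of labels. There are real numbers $\varphi_j$,
$j\in\mathcal L$, and $C$ with the following property. For all sequences of labels
$(j_k)_{k=1}^p$, $(\bar\jmath_k)_{k=1}^p$ and every function $\epsilon(t)>0$, there
are real numbers $\alpha,\beta$ and integers $t_k\geq t_{k-1}+2$, with $t_0=-1$, such
that
\begin{equation}\label{eq-clock}
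|\sin\pi(t_k\alpha-\varphi_{j_k})|<\epsilon(t_k)\quad(1\leq k\leq p),\qquad
\sum_{(t,j)}\frac{4^{-t}}{\sin^4\pi(t\alpha-\varphi_j)}<C,
\end{equation}
the sum being over all pairs with $t\geq0$ other than the $(t_k,j_k)$, and such that
the same holds for $\beta$ and $(\bar\jmath_k)$.
\end{lem}
\begin{pf}
Let $\langle x\rangle$ be the distance from $x$ to the integers, so that
$|\sin\pi x|\geq2\langle x\rangle$. By the Borel--Cantelli lemma, for almost every
$(\alpha_0,(\varphi_j))$ there is a $d$ with
\[
\Big\langle m_0\alpha_0+\sum_jm_j\varphi_j\Big\rangle\geq(1+\|m\|_1)^{-d}
\]
for all nonzero integer vectors $m$. Fix such a choice. We use induction on $p$,
adding the assertion that, for some $D$,
\begin{equation}\label{eq-dioph}
\langle t\alpha-\varphi_j\rangle\geq(t+2)^{-D}
\quad\text{for all pairs $(t,j)$ in the sum.}
\end{equation}
For $p=0$ take $\alpha=\beta=\alpha_0$. Then \eqref{eq-dioph} holds, so the sum is
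finite, and we choose $C$ larger than it.

To append a label $i$, take a large integer $T$, and $\bar\alpha$ with
$T\bar\alpha\equiv\varphi_i\pmod1$ and $|\bar\alpha-\alpha|\leq1/T$. For
$(t,j)\neq(T,i)$, the number $T(t\bar\alpha-\varphi_j)$ is congruent to the nontrivial
combination $t\varphi_i-T\varphi_j$. The pairs in the new sum thus satisfy both
\[
\langle t\bar\alpha-\varphi_j\rangle\geq(1+t+T)^{-d-1}
\qquad\text{and}\qquad
\langle t\bar\alpha-\varphi_j\rangle\geq(t+2)^{-D}-t/T .
\]
Use the first bound if $T<2(t+2)^{D+1}$, and the second otherwise. This gives
\eqref{eq-dioph} for $\bar\alpha$, with an exponent that does not depend on $T$. By
dominated convergence, the new sum tends to the old one as $T\to\infty$. So the strict
inequalities \eqref{eq-clock} persist for all large $T$, and the sine at $(T,i)$ is
zero. Choose $t_{p+1}=T$ large enough for both angles.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{theo-36}]
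We first compute $f$ by a finite program acting on $3\times3$ matrices, and then make
\eqref{eq-riccati} execute this program.

\emph{Step 1: the program.} Let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$.
Define
\[
D_{1,i}=2^{-1/2}\diag(1,i,1)\quad(1\leq i\leq N),\qquad
D_{2,1}=(e_1+e_2)e_1'+e_3e_3',\qquad D_{2,2}=e_3e_1',
\]
and $D_{2,i}=0$ for $i\geq3$. For $Z\geq0$, put $\Theta_{c,i}(Z)=D_{c,i}ZD_{c,i}'$,
except that
\[
\Theta_{2,1}(Z)=D_{2,1}Z^\circ D_{2,1}',\qquad Z^\circ=Z-Ze_2e_2'Z/Z_{22},
\]
with $Z^\circ=Z$ if $Z_{22}=0$. An \emph{instruction} has a type $c$ and a pair of
distinct modes $i_1,i_2$. It is either a \emph{comparison} ($c=1$, any pair) or a
\emph{reading} ($c=2$, $i_1=1$, $i_2=2$). Given $\cS$, it acts on a finite list of
matrices by replacing each member $Z$ with the matrices
\[
\sum_{i\in S\cap\{i_1,i_2\}}\Theta_{c,i}(Z),\qquad S\in\cS .
\]
The list initially consists of $Z^{\rm in}=(e_1+e_2)(e_1+e_2)'+\sigma_0e_3e_3'$, with
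$\sigma_0\geq0$.

By induction, all members satisfy $Z_{13}=Z_{23}=0$, they have $Z_{11}=0$ if and only
if $Z_{22}=0$, and those with $Z_{11}>0$ share one value of
$\chi=Z_{12}^2/(Z_{11}Z_{22})$. Let $\mu$ and $\sigma$ be the sums of $Z_{11}$ and of
$Z_{33}$ over the list. Initially $\chi=\mu=1$, and the instructions act as follows.
\begin{itemize}
\item A comparison preserves $\mu$ and $\sigma$. It preserves $\chi$ if $\cS$ separates
$i_1$ from $i_2$, and otherwise multiplies $\chi$ by
$(i_1+i_2)^2/(2i_1^2+2i_2^2)<1$.
\item A reading replaces $(\mu,\sigma)$ by $((1-\chi)\mu,\ \sigma+\mu)$. It leaves
$Z_{11}=Z_{12}=Z_{22}$ in every member, so it resets $\chi$ to $1$.
\end{itemize}
To \emph{test} a partition $\cT$, compare $m$ times each pair that $\cT$ separates, and
then read. This adds $\mu$ to $\sigma$. It then sets $\mu$ to zero if $\cS$ refines
$\cT$, and otherwise multiplies $\mu$ by a factor that tends to one as $m\to\infty$.

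List the partitions as $\cT_0,\ldots,\cT_R$ in nondecreasing order of $f$, putting those
with more clusters first in case of a tie. Then $\cT_0$ consists of singletons, and
$\cT_q\preceq\cT_r$ implies $q\leq r$. Put
\[
\delta=\frac{\varepsilon}{2B_N},\qquad\sigma_0=\frac{f(\cT_0)}{\delta},\qquad
n_q=\Big\lfloor\frac{f(\cT_q)-f(\cT_0)}{\delta}\Big\rfloor+q+1 .
\]
The program consists of $n_R$ tests: that of $\cT_q$ in position $n_q$, and that of
$\cT_0$ in all other positions. For $\cS=\cT_q$, the first test that annihilates $\mu$
is in position $n_q$. The total trace $V(\cT_q)$ of the final list therefore tends to
$\sigma_0+n_q$ as $m\to\infty$. Since
$|\delta(\sigma_0+n_q)-f(\cT_q)|\leq\varepsilon/2$, we can fix $m$ such that
\begin{equation}\label{eq-V}
|\delta V(\cS)-f(\cS)|<\varepsilon\quad\text{for all }\cS .
\end{equation}
Let $p$ be the number of instructions in this program.

\emph{Step 2: the plant.} Let $\Gamma>1$ be large. Apply Lemma~\ref{lem-clock} with
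\[
\mathcal L=\{1,2\}\times\{1,\ldots,N\},\qquad\epsilon(t)^2=\Gamma^{-p-2}(4N)^{-t},
\]
and with $j_k=(c,i_1)$, $\bar\jmath_k=(c,i_2)$ given by the $k$th instruction. Define
\begin{align*}
g_j(t)&=2^t\sin\pi(t\alpha-\varphi_j)\,\sin\pi(t\beta-\varphi_j),\qquad j\in\mathcal L,\\
g_0(t)&=2^t\cos\pi(t\alpha-\varphi_{2,1})\,\cos\pi(t\beta-\varphi_{2,2}).
\end{align*}
Call the pairs $(t_k,j_k)$ and $(t_k,\bar\jmath_k)$ \emph{open}, and all other pairs
$(t,j)$ \emph{closed}. By \eqref{eq-clock} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq-gates}
g_j(t)^2\leq\Gamma^{-p-2}N^{-t}\ \text{ on open pairs},\qquad
\sum_{\text{closed }(t,j)}g_j(t)^{-2}\leq C,
\end{equation}
with $C$ independent of $\Gamma$. Also $|g_0(t_k)|\geq1$ if the $k$th instruction is a
reading.

Consider $z=(z^0,z^1,z^2)\in(\mathbb R^3)^3$ with initial covariance
$\diag(\Gamma^2Z^{\rm in},0,0)$. When $\theta(t)=i$, let
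\begin{gather*}
z^0_{t+1}=\sqrt N\,\big[\ind{i=1}z^0_t+\sqrt\Gamma\,(D_{1,i}z^1_t+D_{2,i}z^2_t)\big],
\qquad z^c_{t+1}=\sqrt N\,\ind{i=c+1}z^0_t\quad(c=1,2),\\
y_t=\big(g_{1,i}(t)z^1_t,\ \ g_{2,i}(t)z^2_t,\ \ \ind{i=1}g_0(t)\,e_2'z^2_t\big)+w_t
\ \in\mathbb R^7 .
\end{gather*}
The vector
$\omega_t=2^t(\cos\pi t\alpha,\sin\pi t\alpha)'\otimes(\cos\pi t\beta,\sin\pi t\beta)'$
obeys a time-invariant linear recursion, and $g_0(t)$ and the $g_j(t)$ are fixed linear
functions of it. So $x_t=\omega_t\otimes z_t\in\mathbb R^{36}$ is the state of a plant
of the form \eqref{eq-system}, which does not depend on $\cS$.

For a word $\ell$ of $t$ clusters, let $p_\ell\geq N^{-t}$ be its probability. Each
output involves one block of $z$, and each mode sends each block into at most one block.
By induction, \eqref{eq-riccati} therefore gives
$Y_{\ell,i}=N^{-1}\omega_t\omega_t'\otimes\diag(Y^0_\ell,Y^1_\ell,Y^2_\ell)$, where
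\begin{equation}\label{eq-blocks}
Y^0_{\ell S}=\ind{1\in S}Y^0_\ell
+\Gamma\sum_{c=1}^2\sum_{i\in S}D_{c,i}U_{\ell,c,i}D_{c,i}',\qquad
Y^c_{\ell S}=\ind{c+1\in S}Y^0_\ell\quad(c=1,2).
\end{equation}
Here $U_{\ell,c,i}=U(Y^c_\ell;g_{c,i}(t)I,p_\ell)$, followed when $(c,i)=(2,1)$ by the
further update $U(\,\cdot\,;g_0(t)e_2',p_\ell)$. All these $3\times3$ matrices have zero
$(1,3)$ and $(2,3)$ entries. Moreover,
\[
0\leq U_{\ell,c,i}\leq Y^c_\ell,\qquad g_{c,i}(t)^2\,U_{\ell,c,i}\leq p_\ell I .
\]
Since the $p_\ell$ sum to one at each time, \eqref{eq-gates} shows that the closed terms
in \eqref{eq-blocks}, summed over all times and words, have total trace $O(\Gamma)$.

\emph{Step 3: the limit $\Gamma\to\infty$.} We claim that, for $0\leq k\leq p$, the
members of the list after $k$ instructions can be assigned distinct words $\ell$ of length
$t_k+1$, depending on $\Gamma$, with two properties. For each assigned word,
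$\Gamma^{-k-2}Y^0_\ell$ tends to the corresponding member. Over the other words of this
length, the total trace of $Y^0_\ell$ is $o(\Gamma^{k+2})$.

This is clear for $k=0$. Assume it for $k-1$, and let the $k$th instruction have type $c$.
No pair is open strictly between $t_{k-1}$ and $t_k$. In this interval, up to total trace
$O(\Gamma)$, \eqref{eq-blocks} passes each $Y^0_\ell$ unchanged to the extension of $\ell$
by the cluster of mode $1$. Extend each assigned word by this cluster up to length $t_k-1$,
and then by the cluster of mode $c+1$. For the resulting words of length $t_k$, the matrix
$Z_\ell=\Gamma^{-k-1}Y^c_\ell$ tends to the same member $Z$. Over the other words, the total
trace of $Z_\ell$ is $o(1)$. The total trace of all $Y^0_\ell$ at this length is
$O(\Gamma^{k+1})$.

Now divide \eqref{eq-blocks} at time $t_k$ by $\Gamma^{k+2}$. Up to total trace $o(1)$, only
the open terms of the extended words remain. In these, by \eqref{eq-gates},
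\[
\Gamma^{-k-1}U(Y^c_\ell;g_{c,i}(t_k)I,p_\ell)=(I+\zeta Z_\ell)^{-1}Z_\ell\longrightarrow Z,
\qquad\zeta=\Gamma^{k+1}g_{c,i}(t_k)^2/p_\ell\leq1/\Gamma .
\]
When $(c,i)=(2,1)$, the further update becomes $U(\,\cdot\,;e_2',\nu)$ on this scale, with
$0<\nu\leq\Gamma^{-k-1}$. If $Z_{22}>0$, its result tends to $Z^\circ$ by continuity. If
$Z_{22}=0$, then $Z_{11}=0$. The update only decreases the upper left $2\times2$ block, which
tends to zero, so the limit is again $Z^\circ$. Thus each open term tends to
$\Theta_{c,i}(Z)$, and the words $\ell S$ establish the claim for $k$.

Take $s=t_p+1$. The blocks $Y^1,Y^2$ at this time have total trace $O(\Gamma^{p+1})$, so
$J_s(\cS)=4^s\Gamma^{p+2}(V(\cS)+o(1))$. Multiplying the state by the constant
$(\delta4^{-s}\Gamma^{-p-2})^{1/2}$, with the outputs unchanged, turns this into
$\delta V(\cS)+o(1)$. There are finitely many partitions, and \eqref{eq-V} completes the
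proof.
\end{pf}

\subsection{Partitions that match the Kalman filter}
For any two partitions, either $J(\cS)\leq J(\cT)$ for all stable plants, or
$J(\cS)/J(\cT)$ is unbounded over them. Indeed, if $\cS\not\preceq\cT$, the monotone function
$\ind{\cS\preceq\,\cdot\,}$ is one at $\cS$ and zero at $\cT$, and it is a limit of positive
profiles by Theorem~\ref{theo-main}.

The KF corresponds to the partition into singletons. Hence $\cS$ attains the steady-state
Kalman error for all stable plants if and only if no two distinct parallel paths have the same
$\cS$-clusters. Such a pair is called a \emph{diamond} in symbolic dynamics \cite{LM}. For
aperiodic chains, the absence of diamonds is also the condition for $\rho$ to have the same
entropy rate as $\theta$ \cite[Theorem~1]{GT}. For example, the three residue classes modulo
$3$ have no diamond for a birth and death chain, whatever $N$.

If a partition with $N_C$ clusters has no diamond, there are at most $N^2N_C^k$ paths of length
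$k$, so $N_C$ is at least the spectral radius of the adjacency matrix of the chain. The
indicator of having a diamond is monotone. Consequently, for any given factor, there is a single
stable plant on which all partitions with fewer clusters than this radius lose that factor
against the KF.

\subsection{Selecting the clusters}\label{sec-select}
Let $P>0$ and $\Lambda>1$. Consider a deterministic procedure that learns about a stable plant
only by evaluating $J$. Suppose that it always returns a partition with at most $N_C$ clusters
whose error is less than $\Lambda$ times the best among these, whenever the latter is positive.
Then on some plant it evaluates all the partitions with $N_C$ clusters, except possibly one.

To see this, let $f(\cS)=\Lambda^{-2|\cS|}$, and let $f_\cT$ be obtained from $f$ by dividing
its value at $\cT$ by $\Lambda$. All these functions are profiles by Theorem~\ref{theo-main}.
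Suppose that the run on $f$ leaves two partitions with $N_C$ clusters unevaluated. One of them,
say $\cT$, is not returned. The run on $f_\cT$ is then identical, and misses the optimum by a
factor of at least $\Lambda$.

\subsection{Ties}
Strictness cannot be dropped from Theorem~\ref{theo-main}(ii). Take three independent
equiprobable modes, and suppose that $\{1,2\},\{3\}$ and $\{1\},\{2,3\}$ both attain the Kalman
error. By the uniqueness in Lemma~\ref{lem-steady}, the minimizer $K$ for the KF lies in the
spaces $\cK$ of both partitions. So $K_t$ is almost surely unchanged when the values $1,2$, or
the values $2,3$, of a single $\theta(r)$ with $r<t$ are exchanged. It therefore depends on no
finite set of these variables, and by the zero--one law it is a function of
$\theta(t),\ldots,\theta(0)$. Thus the LMMSE attains the Kalman error too. This relation has no
approximate version: by Theorem~\ref{theo-main}, both partitions can be arbitrarily close to the
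KF while the LMMSE is arbitrarily far from it.

\section{Illustrative example}\label{sec-example}
Take four independent equiprobable modes and the words
\[
u=(1,3,3,4,4),\quad v_1=(2,1,3,4,4),\quad v_2=(2,3,3,1,4),\quad v_3=(2,4,3,4,4).
\]
In Lemma~\ref{lem-word}, let $a(u)=32$, $b(u)=\Lambda$ and $b(v_r)=\Lambda^2$, all other values
being zero. Let $c$ be the number of words with the same $\cS$-clusters as $u$, and $d$ the
number of the $v_r$ among them. Formula \eqref{eq-word} gives, for all $s\geq7$,
\[
J_s(\cS)=\kappa+\frac{c+d\Lambda^4}{c+\Lambda^2+d\Lambda^4}.
\]
Table~\ref{tab} lists the fifteen errors. Starting from the KF, the cheapest merge is that of
modes $1$ and $2$. Every further merge then gives an error about $30{,}000$ times that of the
best partition with two clusters. Merging only $3$ and $4$ is also cheap, but the two merges
together are essentially as bad as the LMMSE.

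\begin{table}[ht]
\centering
\begin{tabular}{clrrr}
\hline
$N_C$ & partitions & $c$ & $d$ & $10^6J_s$ (rounded)\\
\hline
4 & $1|2|3|4$ & 1 & 0 & 2\\
3 & $12|3|4$ & 2 & 0 & 3\\
3 & $1|23|4$,\quad $1|24|3$ & 4 & 0 & 5\\
3 & $13|2|4$,\quad $14|2|3$ & 8 & 0 & 9\\
3 & $1|2|34$ & 16 & 0 & 17\\
2 & $13|24$,\quad $14|23$ & 32 & 0 & 33\\
2 & $1|234$ & 81 & 0 & 82\\
2 & $134|2$ & 243 & 0 & 244\\
2 & $123|4$,\quad $124|3$ & 27 & 1 & $10^6$\\
2 & $12|34$ & 32 & 1 & $10^6$\\
1 & $1234$ & 1024 & 3 & $10^6$\\
\hline
\end{tabular}
\caption{Errors of all clustered filters for $\Lambda=10^3$ and $\kappa=10^{-6}$.}
\label{tab}
\end{table}

\section{Concluding remarks}
For stable plants in steady state, the transition graph determines every comparison between
clustered filters that holds regardless of the plant, and any positive errors that respect these
comparisons strictly can occur. When all transitions are possible, a guarantee for
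non-exhaustive cluster selection must therefore use the system matrices or assumptions on them.
Our plants use widely separated signal levels, and those of Theorem~\ref{theo-36} are unstable
and need very long horizons and very precise entries. The results leave room for guarantees
under bounds on conditioning. We do not know the least dimension that can replace $36$, or
whether a fixed dimension also suffices for stable plants in steady state.

\end{document}
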